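# Stochastic mean-field limit of critically balanced networks of noisy spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strong excitation and inhibition are critically balanced, fluctuations of individual neurons add up to a macroscopic input that drives the whole network. Hayakawa and Fukai derived a stochastic mean-field theory of this effect for firing-rate units and left its extension to spiking neurons open. We prove that the theory gives the large-network limit, on every finite time interval, for an arbitrary causal neuron model shared by the two populations. We require that each neuron receive private white noise, which may be arbitrarily weak, and that its synaptic output be uniformly bounded in size and in total variation. No continuity with respect to the input is assumed. The result thus covers integrate-and-fire neurons with threshold, reset, refractory period, delay and filtered synapses. It allows a stimulus to $\sqrt N$ neurons and quenched sub-Gaussian weights, untuned or finely tuned, whose law depends only on the presynaptic population. We also prove that the mean-field sampling scheme has a continuous-time limit, and that population averages follow their conditional mean-field values with error of order $N^{-1/2}$. An example shows that the noise cannot be omitted at this level of generality.

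## I. Introduction

Cortical neurons communicate by spikes, and the spike train of a single cell is irregular. The summed activity of many thousands of cells fluctuates as well, although independent irregularities should average out. A theory of cortical dynamics has to explain how randomness passes from the first scale to the second.

The usual tool is the mean-field theory (MFT) of randomly connected networks [1]. It has been extended to networks with strong excitatory and inhibitory synapses, in which inhibitory feedback holds the population activity at a deterministic value [2,3]. Individual neurons are then random, but population averages are not.

Hayakawa and Fukai [4] studied the critical case, in which the mean excitatory and inhibitory weights are $\pm g_0/\sqrt N$ and cancel exactly. All neurons then receive a common input of order one, made up of their own fluctuations. For units with a hyperbolic-tangent response, these authors derived a new kind of MFT by a path-integral calculation. In it, the neuronal inputs are Gaussian given the common input. The next value of the common input is in turn Gaussian given its past, with a covariance set by the neurons. They observed similar dynamics in simulations of leaky integrate-and-fire (LIF) neurons, and named the extension to spiking neurons as a principal open problem.

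This extension meets two obstacles. First, a threshold can turn an input perturbation of size $\delta$ into an output perturbation of root-mean-square size $\sqrt\delta$, which the random weights feed back. Estimates that compare nearby trajectories therefore do not close. Second, the population sum is divided by $\sqrt N$ only. A bias of order $N^{-1/2}$ per neuron, negligible in a conventional MFT, can change the limit.

In this paper we overcome both obstacles for neurons with private noise and outputs of bounded variation. Under the assumptions of Sec. II, we prove that the stochastic MFT is well posed and is the limit of the network on finite time intervals. The neuron may be any measurable causal function of its input. The results are stated in Sec. IV and proved in the appendices.

## II. Model

Fix a time horizon $T$. The network has $n=2N$ neurons. We put $v_i=1$ for the $N$ excitatory neurons and $v_i=-1$ for the $N$ inhibitory ones. Neuron $i$ carries a label $\omega_i$, which contains its initial state, its parameters and any intrinsic randomness. The labels are i.i.d. in a standard Borel space. The cumulative input $Y_i$ and the synaptic output $r_i$ obey

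$$dY_i=\sum_jJ_{ij}r_j(t)\,dt+\epsilon\,dB_i,\qquad Y_i(0)=0,\qquad r_i(t)=\phi_t(\omega_i,Y_i),\tag{1}$$

$$J_{ij}=\frac1{\sqrt n}\Big(gv_j+\sigma\mathcal J_{ij}-\frac{\chi\sigma}{N}\sum_{j':\,v_{j'}=v_j}\mathcal J_{ij'}\Big).\tag{2}$$

Here $\epsilon>0$, and the $B_i$ are independent Brownian motions. The labels, weights and Brownian motions are mutually independent. In the notation of [4], $g=\sqrt2g_0\ge0$ and $\sigma=\sqrt2\sigma_0\ge0$. The choice $\chi=0$ gives the untuned model, and $\chi=1$ gives the finely tuned model. We make two assumptions.

**(N)** The function $\phi_t(\omega,y)$ is measurable and depends on the continuous path $y$ only through its restriction to $[0,t]$. As a function of $t$ it is right-continuous, and its supremum norm plus its total variation on $[0,T]$ is at most a constant $L$.

**(W)** The $\mathcal J_{ij}$ are independent sub-Gaussian variables with mean zero and variance one. Their law is one of two fixed laws, selected by $v_j$.

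Assumption (W) includes Gaussian weights and the two-valued weights used in [4] to enforce Dale's law.

To describe a stimulus, we let a set $\mathcal S$ of $\lfloor\sqrt N\rfloor$ excitatory neurons use a second function $\phi^{\rm s}$ that satisfies (N). An external current $\widetilde I$ corresponds to $\phi^{\rm s}_t(\omega,y)=\phi_t(\omega,y+\int_0^\cdot\widetilde I)$. The autonomous case is $\phi^{\rm s}=\phi$.

Given the weights, the drift in Eq. (1) is bounded. Girsanov's theorem therefore gives a solution that is unique in law. Our main object is the common input

$$\eta_n(t)=\frac g{\sqrt n}\sum_jv_jr_j(t).\tag{3}$$

We write $|f|_t$ for the norm of $f$ in $L^2[0,t]$, and $\mu(a)$ for $\int a\,d\mu$.

## III. Mean-field theory

### A. Microscopic part

Fix a path $\eta\in L^2[0,T]$. A representative neuron receives

$$Y(t)=\int_0^t\big(\eta(s)+U(s)\big)ds+\epsilon B(t),\tag{4}$$

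where $U$ is a centered Gaussian process with covariance $\sigma^2Q$, and $U$, $B$ and $\omega$ are independent. The law $\mu^\eta$ of $(\omega,Y)$ is required to satisfy $Q=Q(\mu^\eta)$, where

$$Q(\mu)(t,s)=\mu(\phi_t\phi_s)-\chi\,\mu(\phi_t)\mu(\phi_s).\tag{5}$$

From this law we form

$$C^\eta(t,s)=\mathrm{Cov}_{\mu^\eta}(\phi_t,\phi_s),\qquad\widetilde\phi^\eta(t)=\mu^\eta(\phi^{\rm s}_t-\phi_t).$$

We show below that their values up to time $t$ depend only on $\eta$ before $t$.

### B. Macroscopic part

The common input is generated by the sampling rule of [4]. Let $t_l=l\Delta$. Suppose that $x_0,\dots,x_{l-1}$ and the path $\eta$ on $[0,t_l)$ have been chosen. Consider a centered Gaussian vector with covariance $\big(C^\eta(t_a,t_b)\big)_{a,b\le l}$. Draw $x_l$ from the conditional law of its last coordinate, given that the others equal $x_0,\dots,x_{l-1}$. Singular matrices are handled with the pseudoinverse. Then set

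$$\eta(t)=g\,x_l+g_0\,\widetilde\phi^\eta(t_l),\qquad t_l\le t<t_{l+1}.\tag{6}$$

We denote the resulting random path by $\eta^\Delta$. It need not be Gaussian, because the covariance depends on the earlier draws.

## IV. Results

Theorems 1 and 2 assume (N), (W) and $\epsilon>0$. They hold for all $T$, $g$ and $\sigma$, and for both values of $\chi$.

### A. Well-posedness of the mean-field equations

**Theorem 1.**

(i) For every $\eta\in L^2[0,T]$, Eqs. (4) and (5) have a unique solution $\mu^\eta$. The restrictions of $\mu^\eta$ and $\mu^{\eta'}$ to times up to $t$ differ by at most $C|\eta-\eta'|_t$ in total variation.

(ii) As $\Delta\to0$, the path $\eta^\Delta$ converges in law in $L^2[0,T]$ to a random path $\eta_\infty$ with $\mathbb E|\eta_\infty|_T^2<\infty$.

(iii) If $g>0$, then $\eta_\infty$ is not deterministic, unless $\phi_t$ is almost surely constant under a pure-noise input for almost every $t$.

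### B. Convergence of the network

**Theorem 2.**

(i) As $N\to\infty$, the common input $\eta_n$ converges in law to $\eta_\infty$ in $L^2[0,T]$.

(ii) For every bounded measurable $a$ and either population $P$, the sequence

$$\sqrt N\Big(\frac1N\sum_{i\in P}a(\omega_i,Y_i)-\mu^{\eta_n}(a)\Big)$$

is tight.

(iii) Let $i_1,\dots,i_m$ be distinct unstimulated neurons, let $a_1,\dots,a_m$ be bounded and measurable, and let $\Psi$ be bounded and continuous. Then

$$\mathbb E\Big[\Psi(\eta_n)\prod_la_l(\omega_{i_l},Y_{i_l})\Big]\longrightarrow\mathbb E\Big[\Psi(\eta_\infty)\prod_l\mu^{\eta_\infty}(a_l)\Big].$$

In the limit, the neurons are thus independent given the common input that they generate.

### C. Networks of LIF neurons

Let the membrane potential obey $\tau_m\,dV=(V_{\rm rest}-V)dt+dY$. When it reaches a threshold, the neuron spikes, and $V$ is reset and held for a time $t_{\rm ref}>0$. If the spike times are $s_1,s_2,\dots$, let

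$$\phi_t=\sum_m\alpha(t-s_m-t_{\rm d}).$$

Here $t_{\rm d}\ge0$ is a delay. The synaptic kernel $\alpha$ is right-continuous, has bounded variation and vanishes at negative times. Exponential and double-exponential kernels are examples.

There are at most $1+T/t_{\rm ref}$ spikes, so (N) holds and both theorems apply. The observable $a$ may be a spike count or the indicator of any spike pattern. Adaptation, bursting, and i.i.d. heterogeneous thresholds can be added, as long as the refractory period is kept.

### D. The role of the noise

**Proposition 3.** For $\epsilon=0$ and $g>0$, there is a neuron model satisfying (N) for which $\eta_n$ is not tight.

*Proof.* Take $T=3$, $\sigma=0$, no stimulus, and $\omega$ uniform on $(0,1)$. For $t<2$ let $\phi_t=1_{\{t\ge\omega\}}$. For $t\ge2$ let $\phi_t$ be the sign of the jump of $\dot y$ at time $\omega$, or zero if the one-sided derivatives do not exist. The current into neuron $i$ jumps by $gv_i/\sqrt n$ at time $\omega_i$. Hence $r_i=v_i$ and $\eta_n=g\sqrt n$ on $[2,3]$. ∎

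## V. Discussion

The proof never compares two trajectories of the network. We replace the random weights by their conditional means (Appendix A). We then write each population sum exactly as a stochastic integral that depends on a parameter, evaluated at the random parameter realized by the network (Appendices B and C). The dependence on the parameter is analytic even when the neuron is discontinuous, and this identifies the limit (Appendix D). An entropy estimate excludes blow-up (Appendix E).

### A. Closely related results

The connectivity in Eq. (2) is that of Rajan and Abbott [5]. Its collective dynamics for rate units were studied in [6,7]. The form of the MFT, including the stimulus term, is due to Hayakawa and Fukai [4]. Sherf et al. [8] recently obtained related laws for collective histories by a saddle-point calculation, again for smooth rate units.

Rigorous deterministic limits are known for asymmetric random couplings [9,10,11] and for inhibition-stabilized balanced networks [12]. Random limits for spiking neurons with $N^{-1/2}$ interactions were proved by Pfaffelhuber, Rotter and Stiefel [13], whose Hawkes neurons have fixed signs and share one intensity. They were also proved by Erny, Löcherbach and Loukianova [14], who redraw the weight at each spike. Theorem 2 allows individual neuronal histories, fixed signs and a quenched weight matrix together.

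Several of our tools have precedents. Averaging the weights through Girsanov's formula goes back to Ben Arous and Guionnet [9]. Arnese and Hu [11] use the conditional mean of a row of weights and its deviation from the Gaussian formula. Noise was used to treat merely measurable interactions in [15]. Iterated martingale representations appear in [16]. Appendix E adapts the PAC-Bayesian argument for martingales [17].

### B. Limitations and open questions

The noise level is fixed as $N\to\infty$, and (N) excludes delta-function synapses. Our theorems therefore do not cover the noiseless rate model of [4], or the noiseless pulse-coupled LIF model simulated there. Noisy rate units are covered when their output passes through a synaptic filter. We do not treat different neuron models for the two populations, and we make no claim about the limit $T\to\infty$.

## Appendix A: Averaging over the synaptic weights

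We use Girsanov's theorem for drifts of linear growth, the Brownian martingale representation theorem, and the Burkholder–Davis–Gundy (BDG) inequalities, including their Hilbert-valued form. We also use the innovation theorem [18]: replacing a square-integrable drift by its conditional mean given the observed paths leaves a Brownian remainder.

### 1. Channels and cutoff

Rescale $Y$, $g$ and $\sigma$ so that $\epsilon^2=3$. Let $\rho_j$ be $r_j$ minus $\chi$ times the mean output of the population of $j$. Without changing its law, we write the input as the sum of three channels with independent unit noises:

$$dY_i^1=\eta_n\,dt+dB_i^1,\qquad dY_i^2=\frac\sigma{\sqrt n}\sum_j\mathcal J_{ij}\rho_j\,dt+dB_i^2,\qquad dY_i^3=dB_i^3.\tag{A1}$$

Extend the channels to $[-1,0]$ as driftless Brownian paths that vanish at time $0$. Generate $\omega_i$ as a measurable function of their sum on $[-1,0]$.

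From now on $Y_i$ denotes the three-channel path. On path space, $\mathcal F_t$ is generated by the increments up to time $t$, and $\mu_0$ is Wiener measure. Thus $\phi_t$ is an $\mathcal F_t$-measurable function of $y^1+y^2+y^3$. All drifts vanish at negative times.

Fix $R\ge1$ and define

$$(\pi_R\zeta)(t)=\zeta(t)\min\{1,(R+1-|\zeta|_t)_+\}.$$

This map is causal, takes values in the ball of radius $R+1$, and fixes the ball of radius $R$. It satisfies $|\pi_R\zeta-\pi_R\zeta'|_t\le(2R+3)|\zeta-\zeta'|_t$.

Until the end of Appendix E, $\zeta_n$ denotes the right-hand side of Eq. (3), and the network is driven by $\eta_n=\pi_R\zeta_n$. Likewise, Eq. (6) defines $\zeta^\Delta$, and $\eta^\Delta=\pi_R\zeta^\Delta$. Constants may depend on $R$ unless we say otherwise. They never depend on $n$ or $\Delta$.

### 2. The conditional drift

For a covariance $Q$, let $k=k[Q]$ be the solution of

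$$k(t,s)+\sigma^2\int_0^tQ(s,u)k(t,u)\,du=\sigma^2Q(t,s),\qquad0\le s\le t.\tag{A2}$$

Put $Q_n(t,s)=n^{-1}\sum_j\rho_j(t)\rho_j(s)$ and $k_n=k[Q_n]$. Integrals of functions of bounded variation against continuous paths are taken pathwise.

**Lemma 1.** In the filtration of all the paths, $dY_i^2=b_i\,dt+d\widehat B_i^2$, and the processes $(B_i^1,\widehat B_i^2,B_i^3)$ are independent Brownian motions. With $m=1+\sup_{[0,t]}|Y_i^2|$, we have $|b_i(t)|\le Cm$ and

$$b_i(t)=\int_0^tk_n(t,s)\,dY_i^2(s)+n^{-1/2}\mathcal E_{n,t}(Y_i^2)+O(m^3/n).\tag{A3}$$

The random function $\mathcal E_{n,t}$ is the same for all $i$. On paths bounded by $m\ge1$, it is bounded by $Cm^2$ and is $Cm^3$-Lipschitz in the supremum norm.

*Proof.* By Girsanov's and Bayes' formulas, the conditional law of the row $w=(\mathcal J_{ij})_j$ is its prior tilted by $\exp(\beta\cdot w-\frac12w\cdot Aw)$, where

$$\beta=\frac\sigma{\sqrt n}\int_0^t\rho\,dY_i^2,\qquad A=\frac{\sigma^2}n\int_0^t\rho\rho^{\mathsf T}ds.$$

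We have $A\ge0$ and $|A_{jl}|\le C/n$. Integration by parts gives $|\beta_j|\le Cm/\sqrt n$. Write $\langle\cdot\rangle$ for the tilted mean. The innovation theorem gives the first assertion, with $b_i=\sigma n^{-1/2}\rho(t)\cdot\langle w\rangle$.

By Jensen's inequality, the normalizing constant is at least $e^{-\mathrm{tr}A/2}\ge1/C$. For a unit vector $c$, sub-Gaussianity then gives $\langle e^{\pm m\,c\cdot w}\rangle\le Ce^{Cm^2}$. Hence

$$\langle|c\cdot w|^p\rangle\le C_pm^p.\tag{A4}$$

In particular $|b_i|\le Cm$.

Let $\gamma_j=\beta_j-\sum_{l\ne j}A_{jl}w_l$. By Eq. (A4), $\langle|\gamma_j|^p\rangle\le C_p(m/\sqrt n)^p$. Given the other coordinates, the law of $w_j$ is its prior tilted by $\exp(\gamma_jw_j-A_{jj}w_j^2/2)$. Its mean is

$$\gamma_j+\tfrac12\kappa_j(\gamma_j^2-A_{jj})+O(|\gamma_j|^3+n^{-3/2}),\qquad\kappa_j=\mathbb E\mathcal J_{ij}^3.$$

For $|\gamma_j|\le1$ this is Taylor's formula. For $|\gamma_j|>1$ it holds because the tilted mean is $O(|\gamma_j|)$, by the argument for Eq. (A4).

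Averaging first shows that $A_{jj}\langle w_j\rangle=O(m^3n^{-3/2})$, and then that

$$\big((1+A)\langle w\rangle\big)_j=\beta_j+\tfrac12\kappa_j\big(\langle\gamma_j^2\rangle-A_{jj}\big)+O(m^3n^{-3/2}).$$

The vector $q=(1+A)^{-1}\rho(t)$ has Euclidean norm at most $C\sqrt n$. Since $q=\rho(t)-Aq$, its entries are bounded. The function $\sigma^2n^{-1}q\cdot\rho(s)$ solves Eq. (A2) for $Q_n$. Multiplying the last display by $\sigma n^{-1/2}q_j$ and summing gives Eq. (A3), with

$$\mathcal E_{n,t}=\frac\sigma2\sum_jq_j\kappa_j\big(\langle\gamma_j^2\rangle-A_{jj}\big).$$

By (W), this depends on $i$ only through the path in $\beta$. The derivative of $\langle\gamma_j^2\rangle$ in a direction $\beta'$ is $2\langle\gamma_j\rangle\beta'_j+\mathrm{Cov}(\gamma_j^2,\beta'\cdot w)$. Equation (A4) now gives both bounds on $\mathcal E_{n,t}$. ∎

## Appendix B: Laws of a single neuron

Suppose that $Q(t,s)=\int\rho(t)\rho(s)\,d\nu$, where $\nu$ is a probability measure on paths whose supremum plus variation is at most $2L$. Both $Q_n$ and $Q(\mu)$ have this form. On $L^2(\nu)$ put $A_t=\sigma^2\int_0^t\rho(u)\otimes\rho(u)\,du$. Then

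$$k[Q](t,s)=\sigma^2\big\langle\rho(t),(1+A_t)^{-1}\rho(s)\big\rangle_{L^2(\nu)}.$$

The resolvent is bounded on $L^\infty(\nu)$ and is Lipschitz in $t$ on $L^2(\nu)$. Hence, for a fixed $C_0$ and some nondecreasing $V$ with values in $[0,C_0]$,

$$|k|\le C_0,\qquad|k(t,s)-k(t',s')|\le|V(t)-V(t')|+|V(s)-V(s')|.\tag{B1}$$

Let $\mathcal K$ consist of all kernels that satisfy Eq. (B1), together with their truncations $k(t,s)1_{\{t\le\tau\}}$.

Let $(h_\lambda)$ be the Haar basis of $L^2[0,T]$, with level $|\lambda|$. The constant function is assigned level zero. Define

$$k_\lambda(t)=\int_0^Tk(t,s\wedge t)h_\lambda(s)\,ds,\qquad\|k\|_{\rm H}=\sum_\lambda2^{|\lambda|/3}|k_\lambda|_T.$$

Let $\Theta=\{|\eta|_T\le R+1\}\times\mathcal K$, with distance $|\eta-\eta'|_T+\|k-k'\|_{\rm H}$. For $\theta=(\eta,k)$, let $\mu_\theta$ be the law of the solution of

$$dY=b^\theta_t(Y)\,dt+dB,\qquad b_t^\theta(y)=\Big(\eta(t),\int_0^tk(t,s)\,dy^2(s),\,0\Big).$$

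Let $\ell^\theta_t$ be its density on $\mathcal F_t$ relative to $\mu_0$. By Gaussian conditioning and the innovation theorem, the sum of the channels under $\mu_{(\eta,k[Q])}$ has the law in Eq. (4). We set $\theta_n=(\eta_n,k_n)$ and

$$d_t(\theta,\theta')^2=|\eta-\eta'|_t^2+\int_0^t\!\!\int_0^u(k-k')^2(u,s)\,ds\,du.$$

We write $\|a\|_p$ for the norm in $L^p(\mu_0)$. An *integrand* is a progressively measurable $\mathbb R^3$-valued function $F_s(y)$. Its norm is $\|F\|_p=\|(\int_{-1}^T|F_s|^2ds)^{1/2}\|_p$.

**Lemma 2.**

(a) The set $\mathcal K$ is totally bounded for $\|\cdot\|_{\rm H}$. On $\mathcal K$, the distance $\|k-k'\|_{\rm H}$ tends to zero uniformly with the $L^2$ distance.

(b) For each $p$ there is $p'$ with the following property. The $L^p$ norm under any $\mu_\theta$, $\theta\in\Theta$, or under the law of $Y_i$, is at most $C$ times the $L^{p'}$ norm under any $\mu_\vartheta$, $\vartheta\in\Theta$. For functions of $(y^2,y^3)$ alone, $p'$ and $C$ do not depend on $R$.

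(c) For some $p$ and all $\theta,\theta'\in\Theta$,

$$\int_{-1}^t\mu_0\Big(|F_s|^2\big(\sqrt{\ell_s^\theta}-\sqrt{\ell_s^{\theta'}}\big)^2\Big)ds\le C\,d_t(\theta,\theta')^2\|F\|_p^2.$$

(d) Theorem 1(i) holds. Put $\theta[\eta]=(\eta,k[Q(\mu^\eta)])$. The truncations of $\theta[\eta]$ and $\theta[\eta']$ at time $t$ are at distance at most $C|\eta-\eta'|_t$ in $\Theta$.

*Proof.* (a) Equation (B1) gives $\sum_{|\lambda|=l}\sup_t|k_\lambda(t)|\le C2^{-l/2}$. The levels above $l$ therefore contribute at most $C2^{-l/6}$ to the norm. Each $k_\lambda$ has uniformly bounded size and variation, so it lies in a compact subset of $L^2$. This proves total boundedness.

For the second claim it remains to control the diagonal values $k(t,t)$. By Eq. (B1), they differ from the average of $k(t,\cdot)$ over $[(t-\delta)_+,t]$ by at most $C\sqrt\delta$ in $L^2(dt)$.

(b) Each drift $b$ in question satisfies $\int|b|^2dt\le C(1+\sup|Y^2|^2)$. By Gronwall's inequality, this has a uniformly bounded small exponential moment, both before and after the drift is removed by Girsanov's theorem. The Cauchy–Schwarz inequality gives

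$$\mathbb E\exp\Big(\delta\int b\cdot dB+\frac\delta2\int|b|^2\Big)\le\Big(\mathbb E\exp\Big((2\delta^2+\delta)\int|b|^2\Big)\Big)^{1/2}.$$

The densities in both directions are thus bounded in $L^{1+\delta}$ for small $\delta$. Now apply Hölder's inequality. For the last claim, remove only the drift of channel 2.

(c) Use $(\sqrt\ell-\sqrt{\ell'})^2\le(\ell+\ell')\log^2(\ell/\ell')$. Under either law, $\int f\,dy^2$ has $L^q$ norm at most $C_q|f|_T$ for deterministic $f$. By BDG, $\sup_{s\le t}|\log(\ell_s^\theta/\ell_s^{\theta'})|$ therefore has $L^4$ norm at most $Cd_t$. The claim follows from the Cauchy–Schwarz inequality and (b).

(d) Write $\mathrm{TV}_t$ for total variation distance on $\mathcal F_t$. Pinsker's inequality and Eq. (A2) give, with constants independent of $R$,

$$\mathrm{TV}_t(\mu_\theta,\mu_{\theta'})\le Cd_t(\theta,\theta'),\tag{B2}$$

$$\big|(k[Q]-k[Q'])(t,\cdot)\big|_t\le C\big|(Q-Q')(t,\cdot)\big|_t+C\|Q-Q'\|_{L^2([0,t]^2)}.\tag{B3}$$

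Consider the map $(\eta,\mu)\mapsto\mu_{(\eta,k[Q(\mu)])}$. The squared $\mathrm{TV}_t$ distance between two images is at most

$$C|\eta-\eta'|_t^2+C\int_0^t\mathrm{TV}_s(\mu,\mu')^2ds.$$

Picard iteration and Gronwall's inequality prove Theorem 1(i).

For $\mu=\mu^\eta$, Eq. (A2) can be written as $k(u,s)=\sigma^2\mu(q_u\phi_s)$. Here $q_u=\rho_u-\int_0^uk(u,s)\rho_s\,ds$ and $\rho=\phi-\chi\mu(\phi)$. For $u\le t$, Eq. (B3) shows that the signed measure $q_u\mu-q'_u\mu'$ on $\mathcal F_t$ is dominated by

$$C\big(|\mu-\mu'|+\mathrm{TV}_t(\mu,\mu')\,\mu\big).$$

This measure does not depend on $u$ and has mass at most $C|\eta-\eta'|_t$. Integrating the variation of $\phi$ against it, as in (a), gives the bound in $\|\cdot\|_{\rm H}$. ∎

## Appendix C: Expansion of population sums

For deterministic $\vartheta\in\Theta$ and bounded $a$, define the integrand $H^\vartheta a$ by the martingale representation

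$$a=\mu_\vartheta(a)+\int_{-1}^TH_s^\vartheta a\cdot(dy-b_s^\vartheta\,ds).$$

If $a$ is $\mathcal F_t$-measurable, then $H^\vartheta a$ vanishes after $t$ and depends only on the truncation of $\vartheta$ at $t$.

For $c\in\mathbb R^n$, put

$$\mathsf M^c(F)=\sum_ic_i\int_{-1}^TF_s(Y_i)\cdot\big(dY_i-b_s^{\theta_n}(Y_i)\,ds\big).$$

By Lemma 1, each integrator is a Brownian motion plus a drift of size $O(n^{-1/2}m^3)$. Using BDG, Lemma 2(b) and $\sum|c_i|\le\sqrt n|c|$, we obtain, for some $p$,

$$\|\mathsf M^c(F)\|_{L^4}\le C|c|\,\|F\|_p.\tag{C1}$$

We wish to insert $F=H^{\theta_n}a$. This is not adapted, since $H_s^\vartheta a$ depends on $\vartheta$ after time $s$. The next lemma gives the substitution a meaning.

**Lemma 3.** For each $p\ge4$ there is $p'$ with the following property. Let $\mathsf M$ be a linear map from integrands to random variables, with $\|\mathsf M(F)\|_{L^4}\le A\|F\|_p$. For bounded $a$, the field $\vartheta\mapsto\mathsf M(H^\vartheta a)$ has a version $\mathsf M[\vartheta,a]$ whose supremum and Lipschitz constant on $\Theta$ have $L^4$ norms at most $CA\|a\|_{p'}$. The map $\vartheta\mapsto H^\vartheta a$ is Lipschitz for $\|\cdot\|_p$. Moreover,

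$$\sum_ic_i\big(a(Y_i)-\mu_{\theta_n}(a)\big)=\mathsf M^c[\theta_n,a]\qquad\text{almost surely.}\tag{C2}$$

*Proof. Step 1: coefficients.* Fix a center $k^0\in\mathcal K$. Write $\nu=\mu_{(0,k^0)}$ and $D=H^{(0,k^0)}$. Add an index $*$ to the Haar indices, and put

$$\Phi_s^*=(1,0,0),\qquad\Phi_s^\lambda=\Big(0,\int_0^sh_\lambda\,dy^2,\,0\Big).$$

For $\theta=(\eta,k)$, set $\delta_*=\eta$ and $\delta_\lambda=k_\lambda-k_\lambda^0$. Then

$$b_s^\theta-b_s^{(0,k^0)}=\sum_\lambda\delta_\lambda(s)\Phi_s^\lambda.$$

This identity holds pathwise. Indeed, the partial Haar sums of a function of bounded variation converge almost everywhere and have uniformly bounded variation. The series converges absolutely for paths that are Hölder continuous with exponent $1/6$.

On the simplex $S_j=\{T>s_1>\dots>s_j>0\}$, define recursively

$$a^{\lambda_1\dots\lambda_j}_{s_1\dots s_j}=\Phi^{\lambda_j}_{s_j}\cdot D_{s_j}a^{\lambda_1\dots\lambda_{j-1}}_{s_1\dots s_{j-1}}.$$

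This function is $\mathcal F_{s_j}$-measurable, so its own integrand vanishes after $s_j$. We regard $a^{\boldsymbol\lambda}$ as taking values in $L^2(S_j)$. We write $a^{(j)}$ for the array of all these coefficients, with $a^{(0)}=a$.

Fix $q\ge4$. By BDG and Doob's inequality, $D$ is bounded on Hilbert-valued $L^{q'}(\nu)$, uniformly for $q\le q'\le2q$. For Haar indices, $\sup_s|\Phi_s^\lambda|$ is uniformly sub-Gaussian, so its $L^{2qj}(\nu)$ norm is at most $C\sqrt j$. Apply Hölder's inequality $j$ times, increasing $1/q'$ by $1/(2qj)$ each time. This gives

$$\|a^{\boldsymbol\lambda}\|_{L^q(\nu)}+\|Da^{\boldsymbol\lambda}\|_{L^q(\nu)}\le C^{j+1}j^{j'/2}\|a\|_{L^{2q}(\nu)},\tag{C3}$$

where $j'$ counts the indices different from $*$. By Lemma 2(b), we can choose $q$ so that the left side controls both $\|\cdot\|_p$ and the $L^4$ norm under each law in that lemma. We then choose $p'$ so that $\|a\|_{L^{2q}(\nu)}\le C\|a\|_{p'}$. These choices are uniform in $k^0$.

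*Step 2: convergence.* For an array $X$ of elements of $L^2(S_j)$, write

$$\langle\delta^{\otimes j},X\rangle=\sum_{\boldsymbol\lambda}\int_{S_j}\prod_{i\le j}\delta_{\lambda_i}(s_i)\,X^{\boldsymbol\lambda}_{\mathbf s}\,d\mathbf s.$$

For $j\ge1$, put $w_\lambda=2^{|\lambda|/3}$ and $w_*=j^{-1/2}$. Apply the Cauchy–Schwarz inequality on $S_j$. Then average over permutations of the indices, using concavity of the square root. The result is

$$|\langle\delta^{\otimes j},X\rangle|\le\frac{\big(\|k-k^0\|_{\rm H}+j^{-1/2}|\eta|_T\big)^j}{\sqrt{j!}}\;\sup_{\boldsymbol\lambda}\frac{\|X^{\boldsymbol\lambda}\|_{L^2(S_j)}}{\prod_iw_{\lambda_i}}.\tag{C4}$$

By the Khintchine–Kahane inequality, $\mathsf M$ extends coordinatewise to Hilbert-valued integrands, with bound $CA$. Take $X=\mathsf M(Da^{(j)})$, and bound the fourth power of the supremum in Eq. (C4) by the sum of fourth powers. Since $\sum_\lambda2^{-4|\lambda|/3}<\infty$, Eq. (C3) shows that the supremum divided by $\sqrt{j!}$ has $L^4$ norm at most $CA\,C_1^j\|a\|_{p'}$.

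Let $\varepsilon_0=1/(6C_1)$. The power series

$$\sum_{j\ge0}\big\langle\delta^{\otimes j},\mathsf M(Da^{(j)})\big\rangle\tag{C5}$$

converges almost surely, uniformly for $\|k-k^0\|_{\rm H}\le3\varepsilon_0$ and $|\eta|_T\le R+2$. This holds for complex $\delta$ as well, and the supremum has $L^4$ norm at most $CA\|a\|_{p'}$. Cauchy's estimate gives the same bound for the Lipschitz constant when $\|k-k^0\|_{\rm H}\le2\varepsilon_0$ and $|\eta|_T\le R+1$.

The same estimates apply to the arrays $\nu(a^{(j)})$, $Da^{(j)}$ and $a^{(j)}(Y)$, where $Y$ has any law from Lemma 2(b).

*Step 3: identification.* Let either $\theta$ be deterministic and $Y$ have law $\mu_\theta$, or let $(Y,\theta)=(Y_i,\theta_n)$. Put $d\widetilde B=dY-b^\theta\,ds$. The law of $Y$ is absolutely continuous with respect to $\nu$, so the representation under $\nu$ gives

$$a(Y)=\nu(a)+\int D_sa(Y)\cdot d\widetilde B_s+\sum_\lambda\int_0^T\delta_\lambda(s)\,a_s^\lambda(Y)\,ds.$$

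Apply this identity to $a_s^\lambda$, and iterate. The factors $\delta$ always stay outside the stochastic integrals, so all integrands remain adapted. We obtain

$$a(Y)=\sum_{j<J}\Big\langle\delta^{\otimes j},\ \nu(a^{(j)})+\int Da^{(j)}(Y)\cdot d\widetilde B\Big\rangle+\big\langle\delta^{\otimes J},a^{(J)}(Y)\big\rangle.$$

By Step 2, the last term tends to zero whenever $\|k-k^0\|_{\rm H}\le2\varepsilon_0$. In the deterministic case, uniqueness of the martingale representation yields

$$\mu_\theta(a)=\sum_j\langle\delta^{\otimes j},\nu(a^{(j)})\rangle,\qquad H^\theta a=\sum_j\langle\delta^{\otimes j},Da^{(j)}\rangle.\tag{C6}$$

Thus Eq. (C5) is a version of $\mathsf M(H^\theta a)$. In the network case, multiplying by $c_i$ and summing gives Eq. (C2) on the event $\|k_n-k^0\|_{\rm H}\le2\varepsilon_0$.

Finally, let $k^0$ range over a finite $\varepsilon_0$-net of $\mathcal K$. The continuous versions agree on overlaps. Any two kernels at distance at most $\varepsilon_0$ lie within $2\varepsilon_0$ of a common center, so the Lipschitz bounds are global. ∎

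## Appendix D: The limit with a cutoff

### 1. Population averages

Equations (C1) and (C2) and Lemma 3 give

$$\Big\|\sum_ic_i\big(a(Y_i)-\mu_{\theta_n}(a)\big)\Big\|_{L^4}\le C|c|\,\|a\|_{p'}.\tag{D1}$$

The stimulated neurons form a fraction $O(n^{-1/2})$ of the network. Hence $Q_n-Q(\mu_{\theta_n})$ is $O(n^{-1/2})$ in $L^4$, uniformly in its time arguments. By Eqs. (B2) and (B3), the distance $d_t=d_t(\theta_n,\theta[\eta_n])$ satisfies

$$d_t^2\le C\|Q_n-Q(\mu_{\theta_n})\|_{L^2}^2+C\int_0^td_s^2\,ds.$$

Thus $d_T=O(n^{-1/2})$ in $L^4$. For either population $P$, it follows that

$$\Big\|\frac1N\sum_{i\in P}a(Y_i)-\mu^{\eta_n}(a)\Big\|_{L^4}\le Cn^{-1/2}\sup|a|.\tag{D2}$$

Let $\mathsf M_n=\mathsf M^{v/\sqrt n}$. We use $\sum v_i=0$ in Eq. (C2), and apply Eq. (D1) to the set $\mathcal S$. This gives

$$\zeta_n(t)=g\,\mathsf M_n[\theta_n,\phi_t]+g_0\widetilde\phi^{\eta_n}(t)+O(n^{-1/4})\quad\text{in }L^4,\text{ uniformly in }t.\tag{D3}$$

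Let $\bar t$ be the last grid point not exceeding $t$. By (N), $\int|\phi_t-\phi_{\bar t}|\,dt\le L\Delta$, so

$$\int_0^T\|\phi_t-\phi_{\bar t}\|_{p'}^2\,dt\longrightarrow0\qquad(\Delta\to0).\tag{D4}$$

The functions $\widetilde\phi^\eta$ have uniformly bounded variation. By Lemma 3, $\zeta_n$ is therefore approximated in $L^2[0,T]$, uniformly for large $n$, by step functions whose values have bounded moments. Hence $(\zeta_n)$ is tight.

### 2. The limiting equation

Choose a countable family of integrands that is dense for every $\|\cdot\|_p$. We take them to be step functions in time, and bounded and Lipschitz in the path.

For such an $F$, the drift part of $\mathsf M_n(F)$ is

$$\int_0^T\frac1n\sum_iv_iF_s^{(2)}(Y_i)\,\mathcal E_{n,s}(Y_i^2)\,ds+O(n^{-1/2}),$$

where $F^{(2)}$ is the second component. The laws of the $Y_i$ are tight, by Lemma 2(b). By Eq. (D2), the bounded-Lipschitz distance between the empirical laws of the two populations therefore tends to zero in probability. On bounded sets of paths, Lemma 1 bounds the size and Lipschitz constant of $F_s^{(2)}\mathcal E_{n,s}$ by deterministic constants. The contribution of large paths is uniformly small, by the moment bounds. Thus the drift part tends to zero, uniformly in the upper limit of integration.

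The martingale parts have uniformly Lipschitz brackets, so they are tight as continuous processes. By Eq. (D2), their brackets equal $\int_{-1}^t\mu^{\eta_n}(F_s\cdot F'_s)\,ds+o(1)$.

Take a subsequence along which $\zeta_n$ and all these martingales converge jointly in law. Call the first limit $\zeta$, and put $\eta=\pi_R\zeta$. In the filtration generated by all the limits, the other limits are continuous martingales with brackets $\int_{-1}^t\mu^\eta(F_s\cdot F'_s)\,ds$.

A continuous square-integrable Hilbert-valued martingale with bracket $\int\Sigma_s\Sigma_s^*\,ds$ equals $\int\Sigma\,d\mathsf W$ for a cylindrical Wiener process $\mathsf W$ on an extension of the probability space [19, Theorem 8.2]. Apply this to a suitably weighted sequence of our martingales. We obtain a cylindrical Wiener process on $L^2(\mu_0;\mathbb R^3)$ such that the limit of $\mathsf M_n(F)$ is

$$\mathsf M(F)=\int_{-1}^T\Big\langle F_s\sqrt{\ell_s^{\theta[\eta]}},\,d\mathsf W_s\Big\rangle.\tag{D5}$$

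This map satisfies the hypothesis of Lemma 3. By density and Eq. (C1), the joint convergence extends to $F=H^\vartheta a$ for fixed $\vartheta$ and $a$.

By Lemma 2(a,d) and the bound on $d_T$, the parameter $\theta_n$ converges jointly to $\theta[\eta]$ in $\Theta$. The Lipschitz constants in Lemma 3 are tight, so $\mathsf M_n[\theta_n,a]$ converges jointly to $\mathsf M[\theta[\eta],a]$. Equations (D3) and (D4) now give, for almost every $t$,

$$\zeta(t)=g\,\mathsf M[\theta[\eta],\phi_t]+g_0\widetilde\phi^\eta(t),\qquad\eta=\pi_R\zeta.\tag{D6}$$

### 3. The sampling scheme

With the same $\mathsf W$, define recursively

$$x_l=\mathsf M^\Delta[\theta[\eta^\Delta],\phi_{t_l}],\qquad\zeta^\Delta=gx_l+g_0\widetilde\phi^{\eta^\Delta}(t_l)\ \text{ on }[t_l,t_{l+1}).$$

Here $\mathsf M^\Delta$ is given by Eq. (D5) with $\eta^\Delta=\pi_R\zeta^\Delta$ in place of $\eta$. The recursion is well defined by causality. We first check that it has the law of Sec. III B, with the cutoff.

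For a deterministic vector $z$ of step values, let $\theta(z)=\theta[\pi_Rz]$. Consider the Gaussian fields

$$G_l(z,z')=\int_{-1}^{t_l}\Big\langle H_s^{\theta(z')}\phi_{t_l}\,\sqrt{\ell_s^{\theta(z)}},\,d\mathsf W_s\Big\rangle.$$

By Lemmas 2 and 3, they are Lipschitz in mean square in their finite-dimensional arguments. They therefore have continuous versions, as do the contributions of the individual time steps.

On $[t_a,t_{a+1})$, the density involves only $z_0,\dots,z_a$. The realized values of these coordinates are independent of the noise in that interval, so for fixed $z'$ they may be substituted inside the integral. By continuity in $z'$, we get $x_l=G_l(z,z)$ at the realized $z$.

The field $G_l(z,z)$ depends only on $z_0,\dots,z_{l-1}$, which are functions of $x_0,\dots,x_{l-1}$. For deterministic $z$, the Itô isometry gives

$$\mathbb E\,G_a(z,z)G_b(z,z)=C^{\pi_Rz}(t_a,t_b).$$

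Now condition successively on $x_0,x_1,\dots$. At each stage the fields remain continuous and Gaussian, and the next evaluation point is already known. The usual Gaussian conditioning formula thus applies with the evaluation points held fixed. This is the rule of Sec. III B.

### 4. Uniqueness

We show that $\zeta^\Delta\to\zeta$. Write $\theta=\theta[\eta]$, $\theta^\Delta=\theta[\eta^\Delta]$ and $u(t)=|\zeta-\zeta^\Delta|_t$. Let $\Lambda(t)$ be one plus the Lipschitz constant of $\mathsf M[\cdot,\phi_t]$. It is adapted, does not depend on $\Delta$, and has bounded fourth moment. By Eq. (D6) and Lemma 2(d),

$$|\zeta(t)-\zeta^\Delta(t)|\le C\Lambda(t)u(t)+g\big|(\mathsf M-\mathsf M^\Delta)[\theta^\Delta,\phi_t]\big|+e_\Delta(t),$$

where

$$e_\Delta(t)=g\big|\mathsf M^\Delta[\theta^\Delta,\phi_t-\phi_{\bar t}]\big|+g_0\big|\widetilde\phi^{\eta^\Delta}(t)-\widetilde\phi^{\eta^\Delta}(\bar t)\big|.$$

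By Lemma 3 and Eq. (D4), $|e_\Delta|_T\to0$ in $L^4$.

Let $\tau$ be the first time at which $\int_0^t\Lambda^2=K$, or $T$ if there is none. By BDG and Lemma 2(c,d), the map $\mathsf M-\mathsf M^\Delta$ stopped at $t\wedge\tau$ satisfies the hypothesis of Lemma 3 with $A=C\|u(t\wedge\tau)\|_{L^4}$.

Square the preceding inequality and integrate up to $t\wedge\tau$. Remove the term containing $\Lambda$ by the pathwise Gronwall inequality. Taking $L^2$ norms gives

$$\|u(t\wedge\tau)\|_{L^4}^2\le C_K\int_0^t\|u(s\wedge\tau)\|_{L^4}^2\,ds+o(1).$$

These norms are finite by Lemma 3, so $u(\tau)\to0$ in $L^4$. Letting $K\to\infty$ shows that $\zeta^\Delta\to\zeta$ in probability.

The law of $\zeta^\Delta$ does not depend on the subsequence. Hence the full sequences $\zeta_n$ and $\zeta^\Delta$ converge to the same law, which we call $P_R$.

## Appendix E: Removal of the cutoff

The constants in Lemma 3 grow too fast with $R$ to exclude blow-up. We use the third channel to obtain linear growth.

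**Lemma 4.** A solution of Eq. (D6) satisfies $\mathbb E|\zeta|_T^2\le C$, with $C$ independent of $R$.

*Proof.* Constants in this proof do not depend on $R$ unless indicated. Fix $t$. Let $\mathbb Q_f$ be the law of a scalar Brownian motion with drift $f$. Let $y^1\oplus_sw$ be the path with the increments of $y^1$ before $s$ and those of $w$ after $s$.

*Step 1: freezing the first channel.* For a fixed whole path $y^1$, regard $\phi_t$ as a bounded function of $(y^2,y^3)$. Let $(f^{(2)},f^{(3)})$ be its martingale integrand under a kernel $k'$, and put $f=(f^{(3)},f^{(2)},f^{(3)})$. We claim that

$$H_s^{(\eta',k')}\phi_t(y)=\int f_s(y^1\oplus_sw,y^2,y^3)\,\mathbb Q_{\eta'}(dw).\tag{E1}$$

For components 2 and 3, test $\phi_t$ against an adapted stochastic integral in that channel and condition on $y^1$. This shows that the component is the conditional mean of the corresponding $f_s$ given $\mathcal F_s$, which is the right side of Eq. (E1). Components 1 and 3 agree because $\phi_t$ depends on these two channels only through their sum.

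Expand $f$ in $k'-k^0$ as in Eq. (C6). Only Haar indices occur. Let $\iota=(k^0,\lambda_1,\dots,\lambda_j)$, and let $f^\iota$ be the corresponding $L^2(S_j)$-valued coefficient. By Eq. (C3) and Lemma 2(b), the $L^4$ norm of $(\int|f_s^\iota|^2ds)^{1/2}$ over $(y^2,y^3)$ is at most

$$c_j=C^{j+1}j^{j/2}.$$

This holds for every $y^1$ and under every kernel in $\mathcal K$.

Put $F_s^{w,\iota}(y)=f_s^\iota(y^1\oplus_sw,y^2,y^3)$. The Hilbert-valued integral $\mathsf M(F^{w,\iota})$ has scalar bracket

$$V^{w,\iota}=\int_{-1}^t\mu^\eta\big(|F_s^{w,\iota}|^2\big)ds.$$

Take $\eta'$ supported in $[0,t]$, and let $\ell$ be the density process of $\mathbb Q_{\eta'}$ relative to $\mathbb Q_\eta$. For each realized $\eta$, independence of increments gives

$$\int V^{w,\iota}\,\mathbb Q_{\eta'}(dw)=\int_{-1}^t\mu^\eta\big(|f_s^\iota|^2\,\ell_t/\ell_s\big)ds\le Cc_j^2\qquad\text{if }|\eta'-\eta|_t\le1.\tag{E2}$$

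The inequality follows from the Cauchy–Schwarz inequality and Doob's inequality for the backward martingale $\ell_t/\ell_s$.

For arbitrary $|\eta'|_t\le R+1$, the same bound holds with an $R$-dependent prefactor that is independent of $j$. This justifies the stochastic Fubini theorem and termwise integration. For deterministic $(\eta',k')\in\Theta$ with $\|k'-k^0\|_{\rm H}$ below an $R$-independent radius, we obtain

$$\mathsf M[(\eta',k'),\phi_t]=\sum_j\Big\langle(k'-k^0)^{\otimes j},\int\mathsf M(F^{w,\iota})\,\mathbb Q_{\eta'}(dw)\Big\rangle.\tag{E3}$$

Almost surely, this holds simultaneously on a countable dense set of such parameters.

*Step 2: the entropy bound.* The Hessian of $x\mapsto\cosh(b|x|)$ is at most $b^2\cosh(b|x|)$ times the identity. By Itô's formula, for each integer $m\ge1$ the variable

$$Z_{\iota,m}=\int\cosh\Big(\frac{m|\mathsf M(F^{w,\iota})|}{c_j}\Big)\exp\Big(-\frac{m^2V^{w,\iota}}{2c_j^2}\Big)\mathbb Q_0(dw)$$

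has mean at most one. Let $k^0$ range over a finite net, put $p_\iota=\prod_i4^{-|\lambda_i|-2}$, and set

$$Z(t)=\sum_{\iota,m}p_\iota m^{-2}Z_{\iota,m}.$$

Its mean is at most a constant times the size of the net.

We use the entropy inequality

$$\int X\,d\mathbb Q_{\eta'}\le\tfrac12|\eta'|_t^2+\log\int e^X\,d\mathbb Q_0.$$

Take $|\eta'-\eta|_t\le1$ and $m=\lceil1+|\eta|_t\rceil$. With Eq. (E2) and $e^{|x|}\le2\cosh x$, this gives

$$\int|\mathsf M(F^{w,\iota})|\,d\mathbb Q_{\eta'}\le c_j\big(Cm+\log_+Z_{\iota,m}\big)\le C^{j+1}c_j\Big(\prod_i2^{|\lambda_i|/3}\Big)\big(1+|\eta|_t+\log_+Z(t)\big).$$

Insert this into Eq. (E3), and use Eq. (C4) without the index $*$. If the radius of the net is small enough, independently of $R$, the terms decay geometrically. Now let $(\eta',k')$ tend to the truncation of $\theta[\eta]$ at $t$, within the countable dense set. Continuity of the field gives

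$$\big|\mathsf M[\theta[\eta],\phi_t]\big|\le C\big(1+|\eta|_t+\log_+Z(t)\big).$$

Since $|\eta|_t\le|\zeta|_t$ and $\mathbb EZ(t)\le C$, Eq. (D6) implies

$$\mathbb E|\zeta|_t^2\le C+C\int_0^t\mathbb E|\zeta|_s^2\,ds.$$

Gronwall's inequality completes the proof. ∎

*Proof of Theorems 1 and 2.* Theorem 1(i) is Lemma 2(d).

The networks with and without the cutoff have the same Girsanov density on the event $\{|\zeta_n|_T<R\}$, so their laws agree on that event. The two sampling schemes likewise agree on $\{|\zeta^\Delta|_T<R\}$. By Appendix D and Lemma 4, the complementary events have limiting probability at most $C/R^2$.

The laws of both uncut sequences are therefore asymptotically within $C/R^2$ of $P_R$ in Prokhorov distance. Since $R$ is arbitrary, both converge to the same law $\lim_RP_R$. This law has a finite second moment and agrees with $P_R$ on the open ball of radius $R$. This proves Theorems 1(ii) and 2(i).

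The same comparison, applied to Eq. (D2), proves Theorem 2(ii). The unstimulated neurons within each population are exchangeable. In Theorem 2(iii), each factor $a_l$ can thus be replaced by its population average, with an error that vanishes as $N\to\infty$. The claim then follows from parts (i) and (ii) and the continuity of $\eta\mapsto\mu^\eta$.

Finally, suppose that $\eta_\infty$ is deterministic, and take $R>|\eta_\infty|_T$. Then $\zeta=\eta=\eta_\infty$ in Eq. (D6). For almost every $t$, the right side of that equation is Gaussian with variance $g^2C^{\eta_\infty}(t,t)$, so this variance vanishes. Since $\mu^{\eta_\infty}$ is equivalent to $\mu_0$, this proves Theorem 1(iii). ∎
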